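# A Lower Bound on the Depth of Infinitary Rules for Reasoning about Knowledge and Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the first-order logic of knowledge and probability of Tomović, Ognjanović and Doder, the infinitary rules act under arbitrarily many modal operators. We prove that this is unavoidable, even for weak completeness. For every recursive (even $\Sigma^1_1$) system of rules that preserve truth in models, some valid sentence has no proof of bounded nesting depth. This holds separately for common knowledge, probabilistic common knowledge and the Archimedean rule. If some group has at least two agents, the result extends to exactly those logics of the modal cube that do not imply symmetry. For the others, depth zero suffices for weak completeness.

## 1. Introduction

First-order logics of common knowledge and of probability have no recursive finitary axiomatizations [1, 14]. A standard remedy is to admit rules with countably many premises. The simplest one derives $\theta\to C_G\varphi$ from all the formulas $\theta\to(E_G)^m\varphi$.

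Tomović, Ognjanović and Doder [13] use this remedy for $PCK^{fo}$, a first-order extension of the logic of Fagin and Halpern [3]. Their system contains a version of each infinitary rule for every $k$, with the active formula inside a *$k$-nested implication*. For $k=2$, an example is

$$\frac{\{\theta_2\to K_a(\theta_1\to K_b(\theta_0\to (E_G)^m\varphi))\mid m\ge1\}}{\theta_2\to K_a(\theta_1\to K_b(\theta_0\to C_G\varphi))}.$$

The nesting is introduced as a device for the completeness proof. One might hope that better axioms would make it unnecessary, or at least that every valid sentence could be proved with some bound on $k$. We show that both hopes fail.

We consider all *effective* calculi whose rules preserve truth in models. They may contain any $\Sigma^1_1$ set of axioms and finitary rules. Their infinitary rules may act inside arbitrary contexts, including contexts with quantifiers, negations and common knowledge. The *depth* of a rule counts the modal operators above the varying part of its premises (Section 2.3). We obtain three results.

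First, for every such calculus there is a valid sentence, of modal depth at most five, with no proof of bounded depth (Theorem 5.5). It is enough to bound the depth for just one of common knowledge, probabilistic common knowledge and the Archimedean rule.

Second, no such calculus of depth $k$ proves all the sentences that the rules of [13] prove at depth $k+1$ (Theorem 5.6).

Third, we determine the effect of the usual conditions D, T, B, 4, 5 on accessibility, assuming that some group has at least two agents. If the conditions do not imply symmetry, as for S4 and KD45, both lower bounds hold. If they do, as for S5, the unnested rules are weakly complete (Theorem 6.1). Even then, no bounded part of the system is strongly complete (Proposition 6.2).

The lower bounds use models in which a distant world forces an order at the root to have type $\omega$. Rules of small depth cannot reach that world step by step. They can reach it through $C_G$, but then they also reach its copies under a large group of permutations of the domain. As a result, these rules behave at the root like finitary rules.

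Nested rules go back to Goldblatt's admissible forms [4]. In the *propositional case* they are not needed for weak completeness of common knowledge logic, which has a finitary axiomatization [5]. The same is true of its monodic fragment [9].

In the *first-order case*, complete systems with nested rules were given by Kaneko, Nagashima, Suzuki and Tanaka [7] and by Tanaka [10]. The paper [7] also considers the unnested rule together with the axiom $C\varphi\to K_iC\varphi$. We know of no earlier proof that this combination is incomplete. The closest negative result is due to Tanaka [11], who exhibits a predicate common knowledge logic with an $\omega$-rule that is neighborhood complete but Kripke incomplete. His result concerns one system, whereas ours exclude every effective truth-preserving repair of bounded depth. The link between modal incompleteness and preservation of infinite meets is studied in [6]. Encoding arithmetic by common knowledge or by probabilities is familiar from [14] and [1].

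Sections 2 and 3 present the logic and the calculi. Section 4 constructs the hard sentences, and Section 5 proves the lower bounds. Section 6 treats symmetric relations, and Section 7 discusses the hypotheses.

## 2. Syntax and semantics

### 2.1. Syntax

Let $\mathcal A$ be a countable set of agents and $\mathcal G$ a nonempty countable set of nonempty groups of agents. We assume that both are computably presented and that $i\in G$ is decidable.

The language of $PCK^{fo}$ has countably many relation and function symbols of each arity, and no equality. Formulas are built using $\neg,\wedge,\forall$ and the modal operators

$$K_i,\quad E_G,\quad C_G,\quad P_{i,\ge r},\quad E_G^r,\quad C_G^r\qquad(i\in\mathcal A,\ G\in\mathcal G,\ r\in[0,1]\cap\mathbb Q).$$

Put $(F_G^r)^0\varphi=\top$ and $(F_G^r)^{m+1}\varphi=E_G^r(\varphi\wedge(F_G^r)^m\varphi)$. There are five kinds of *families* of formulas, which we name after the rules of [13]. Each family has a *limit*.

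| Kind | Members | Limit |
|---|---|---|
| RE | $K_i\varphi$, for $i\in G$ | $E_G\varphi$ |
| RPE | $K_iP_{i,\ge r}\varphi$, for $i\in G$ | $E_G^r\varphi$ |
| RC | $(E_G)^m\varphi$, for $m\ge1$ | $C_G\varphi$ |
| RPC | $(F_G^r)^m\varphi$, for $m\ge0$ | $C_G^r\varphi$ |
| RA | $P_{i,\ge r-1/m}\varphi$, for $m\ge1/r$, where $r>0$ | $P_{i,\ge r}\varphi$ |

A *$k$-nested implication* has the form

$$\Phi(\tau)=\theta_k\to X_k(\theta_{k-1}\to\cdots X_1(\theta_0\to\tau)\cdots),$$

where each $X_j$ is some $K_i$ or $P_{i,\ge1}$. We call it *epistemic* if only operators $K_i$ occur among the $X_j$.

### 2.2. Semantics

A model consists of a set of worlds, a constant domain with rigid function symbols, an interpretation of the relation symbols at each world, accessibility relations $\mathcal K_i$, and finitely additive probabilities $\mu_{i,s}$ on sets of worlds. All sets defined by formulas under valuations must be measurable.

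The formula $K_i\varphi$ holds at $s$ if $\varphi$ holds throughout $\mathcal K_i(s)$. The formula $P_{i,\ge r}\varphi$ holds at $s$ if the set defined by $\varphi$ has $\mu_{i,s}$-measure at least $r$. Each of the other four limits holds exactly when all members of its family hold. We write $\mathcal K_G=\bigcup_{i\in G}\mathcal K_i$.

A formula is *true in a model* if it holds at every world under every valuation. It is *valid* if it is true in all models. A model is *discrete* if it has countably many worlds and individuals, and its probabilities are countably additive and defined on all sets of worlds.

Let $\Lambda\subseteq\{\mathsf D,\mathsf T,\mathsf B,\mathsf 4,\mathsf 5\}$. The class $\mathcal M_\Lambda$ consists of the models in which every $\mathcal K_i$ has the corresponding properties: seriality, reflexivity, symmetry, transitivity and euclideanness. The logic of [13] is the case $\Lambda=\emptyset$.

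We call $\Lambda$ *symmetric* if $\mathsf B\in\Lambda$ or $\{\mathsf T,\mathsf 5\}\subseteq\Lambda$. Otherwise $\Lambda$ is contained in $\{\mathsf D,\mathsf 4,\mathsf 5\}$ or in $\{\mathsf D,\mathsf T,\mathsf 4\}$.

### 2.3. Axiomatization issues

A *rule* is a pair $(\Pi,\psi)$ of a set of premises and a conclusion. Axioms are rules without premises.

**Definition 2.1 (Calculus).** A *calculus* is given by rules $(\Pi_n,\psi_n)$, $n\in\mathbb N$, and a set $J\subseteq\mathbb N$ of indices of the rules that may be used.

- It is *effective* if $J$ is $\Sigma^1_1$, and the relation $\varphi\in\Pi_n$ and the map $n\mapsto\psi_n$ are hyperarithmetical.
- It is *$\Lambda$-correct* if, for each $n\in J$, the formula $\psi_n$ is true in every discrete model from $\mathcal M_\Lambda$ in which all members of $\Pi_n$ are true.

Proofs are countable well-ordered sequences of formulas. Recursively presented calculi are effective. Generalization, necessitation and the induction rule for common knowledge are correct. Since correctness refers only to discrete models, our lower bounds apply to both finitely and countably additive semantics.

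**Definition 2.2 (Depth).** A *template* is an expression built from formulas and families using connectives, quantifiers and modal operators. An occurrence of a family is called a *slot*. An *instance* is obtained by replacing each slot, independently, with one of its members.

Let $\rho$ be one of the five kinds. The *$\rho$-depth* of a template is the largest number of modal operators above a slot of kind $\rho$, or $0$ if there is no such slot.

A rule has *$\rho$-depth at most $k$* if its premises are among the instances of finitely many templates of $\rho$-depth at most $k$. A proof or calculus has $\rho$-depth at most $k$ if all its rules do. It has *depth at most $k$* if this holds for all five kinds.

Thus finitary rules have depth $0$, however complicated their formulas are. Conclusions are not restricted in any way.

## 3. The axiomatizations $Ax_k$

The finitary part of the system $Ax_{PCK^{fo}}$ of [13, Section 3] consists of:

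- classical first-order logic, with modus ponens and generalization;
- the Barcan formula, distribution and necessitation for each $K_i$;
- the probability axioms P1–P5 and necessitation for each $P_{i,\ge1}$ (in P5, read the second conjunct as $P_{i,<t}\psi$);
- the implications from each limit to the members of its family (for RA these follow from P2 and P3).

Its infinitary rules derive $\Phi(\varphi)$ from all the $\Phi(\varphi_j)$, where $\Phi$ is a nested implication and $\{\varphi_j\}$ is a family with limit $\varphi$. This calculus is effective. It is also correct, because in discrete models both $K_i$ and $P_{i,\ge1}$ commute with countable conjunctions.

For merely finitely additive probabilities, nesting under $P_{i,\ge1}$ need not preserve truth. Take the worlds $\mathbb N$, let $n+1$ see only $n$, and let $q$ fail only at $0$. Let all probabilities be given by a nonprincipal ultrafilter. Then every $P_{i,\ge1}(E_G)^mq$ is true, but $P_{i,\ge1}C_Gq$ is false. We therefore use only epistemic nesting in our upper bounds. The lower bounds cover both forms.

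**Definition 3.1.** The calculus $Ax_k(\Lambda)$ consists of the finitary part above, the usual axiom schemata for $\Lambda$, and the infinitary rules for epistemic $j$-nested implications with $j\le k$. The union of these calculi is $Ax_\omega(\Lambda)$.

Already in $Ax_0(\emptyset)$, the operators $K_i$ and $E_G$ are normal and all the modal operators are monotone [13, Propositions 4.4 and 4.6 and their proofs]. In particular, we may replace provable equivalents and rename bound variables.

The next theorem uses the standard method of [10, 12, 13]. We include the argument because our rules and classes of models differ from those papers.

**Theorem 3.2.** *The theorems of $Ax_\omega(\Lambda)$ are exactly the formulas true in all models from $\mathcal M_\Lambda$.*

*Proof.* Soundness of the finitary part is routine. The infinitary rules are sound because $K_i$ commutes with arbitrary conjunctions.

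For completeness, treat $\{\varphi(t)\mid t\text{ a term}\}$ as a sixth kind of family, with limit $\forall x\varphi$. The theorems are closed under its epistemic nested rules: take a fresh variable for $t$, generalize, and move the quantifier inward using the Barcan formula.

Call a set of formulas *closed* if it contains the theorems and is closed under modus ponens and all six kinds of epistemic nested rules. If $F$ is closed, then so are

$$F+\theta=\{\psi\mid\theta\to\psi\in F\}\qquad\text{and}\qquad F/K_i=\{\psi\mid K_i\psi\in F\}.$$

For the first set, conjoin $\theta$ to the outer antecedent of $\Phi$. For the second, pass to $\top\to K_i\Phi$.

*If $F$ is closed and $\psi\notin F$, then $F\cup\{\neg\psi\}$ extends to a complete consistent closed set.* To see this, start with $\theta_0=\neg\psi$ and add conjuncts one at a time, keeping $\neg\theta_n\notin F$. Decide each formula in turn. For each of the countably many nested rules, add the negation of a premise if possible. If this is impossible, all the premises lie in $F+\theta_n$, and hence so does the conclusion. The set $\bigcup_n(F+\theta_n)$ is the required extension.

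Take the complete consistent closed sets as worlds and the term algebra as the domain. Interpret atoms by membership, and put $s\mathcal K_it$ iff $s/K_i\subseteq t$. The conditions in $\Lambda$ follow by the usual arguments, with the extension property giving seriality. Set

$$[\varphi]=\{t\mid\varphi\in t\},\qquad\mu_{i,s}([\varphi])=\sup\{r\mid P_{i,\ge r}\varphi\in s\}.$$

By the extension property, $[\varphi]\subseteq[\psi]$ implies $\vdash\varphi\to\psi$. Given this fact, the calculation in [13, Lemma 5.3], which uses no nesting, shows that $\mu_{i,s}$ is a well-defined finitely additive probability.

We claim that $\varphi$ holds at $s$ under $v$ iff the substitution instance $\varphi^v$ belongs to $s$. This holds for atoms and is preserved by the connectives. It is preserved by $\forall$ because of the sixth rule, by $K_i$ because of the extension property for $s/K_i$, and by $P_{i,\ge r}$ because of RA. A limit belongs to $s$ iff all members of its family do. Hence the claim is also preserved by $E_G$ and $E_G^r$, and then by $C_G$ and $C_G^r$.

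Thus all definable sets are measurable, and every non-theorem fails at some world under the identity valuation. ∎

## 4. Some sentences of $PCK^{fo}$

Fix $H\in\mathcal G$ and $a_0,a_1\in H$, choosing them with $a_0\ne a_1$ if possible. Fix a kind $\rho\in\{\mathrm{RC},\mathrm{RPC},\mathrm{RA}\}$. A strict partial order is *short* if no element lies above an infinite chain.

**Lemma 4.1.** *There are a finite relational vocabulary $L_0$ containing $\prec$, a $\Sigma^1_1$-complete set $Z$, and a computable sequence of first-order $L_0$-sentences $\alpha_e$, each implying that $\prec$ is a strict partial order, such that:*

1. *if $e\in Z$, then $\alpha_e$ holds in an expansion of $(\mathbb N,<)$;*
2. *if $\alpha_e$ has a model in which $\prec$ is short, then $e\in Z$.*

*Proof.* By Kleene's normal form [8, Chapter 16], there is an arithmetical formula $\beta$ for which $Z=\{e\mid\exists Y\subseteq\mathbb N\ \beta(e,Y)\}$ is $\Sigma^1_1$-complete. Let $L_0=\{\prec,\approx,\mathit{Add},\mathit{Mul},Y\}$. The sentence $\alpha_e$ says that $\approx$ is a congruence and that, modulo $\approx$:

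- $\prec$ is a linear order with a least element, in which every element has an immediate successor;
- $\mathit{Add}$ and $\mathit{Mul}$ are graphs of functions satisfying the recursion equations of addition and multiplication;
- $\beta(e,Y)$ holds.

Claim 1 is clear. If $\prec$ is short, the quotient has order type $\omega$. Its arithmetic is then standard, which gives claim 2. ∎

Take unary symbols $Q,U,V$ and a propositional letter $p$ outside $L_0$. We define a sentence $\mathrm{Fin}$, depending on $\rho$.

For $\rho=\mathrm{RC}$ let $(E,C)=(E_H,C_H)$. For $\rho=\mathrm{RPC}$ let $(E,C)=(E_H^1,C_H^1)$, the probabilistic operators with threshold $1$. In both cases $\mathrm{Fin}$ is

$$\forall x\,\neg CQ(x)\ \wedge\ \forall x\forall y\,\big(x\prec y\to (EQ(y)\wedge C(Q(x)\to EQ(y)))\big).$$

For $\rho=\mathrm{RA}$, write $P_{\ge r}$ for $P_{a_0,\ge r}$, and let $\mathrm{Fin}$ be

$$\forall y\,\neg P_{\ge1/3}V(y)\ \wedge\ \forall x\forall y\,\big(x\prec y\to (P_{\ge1}\neg(U(x)\wedge U(y))\wedge P_{\ge1/3}(U(x)\vee V(y)))\big).$$

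**Lemma 4.2.** *If $\mathrm{Fin}$ holds at a world $s$ of any model, then every strict partial order contained in the interpretation of $\prec$ at $s$ is short.*

*Proof.* Suppose that $c$ lies above an infinite chain of such an order.

Let $\rho$ be RC or RPC. The operator $E$ is normal, and $C\varphi$ is equivalent to the conjunction of all the iterates $E^m\varphi$, $m\ge1$. For RPC this is because $E_H^1$ commutes with finite conjunctions. By induction on $m\ge1$,

$$\mathrm{Fin}\wedge x_0\prec x_1\wedge\dots\wedge x_{m-1}\prec x_m\ \to\ E^mQ(x_m)\tag{1}$$

is valid. Indeed, the inductive step uses $E^m(Q(x_m)\to EQ(x_{m+1}))$ and distribution. Hence $CQ(c)$ holds at $s$, contrary to $\mathrm{Fin}$.

Let $\rho=\mathrm{RA}$. The event $V(c)$ has probability $1/3-\varepsilon$ for some $\varepsilon>0$. For each $d$ in the chain, the event $U(d)$ therefore has probability at least $\varepsilon$. These infinitely many events have pairwise null intersections, contradicting finite additivity. ∎

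The next sentence carries the order to a world satisfying $\mathrm{Fin}$, without specifying the distance. Put $\Box\varphi=E_H(p\to\varphi)$ and $\Diamond=\neg\Box\neg$, and define

$$\eta\ =\ p\to\big(\forall x\forall y\,(x\prec y\to\Box(x\prec y))\wedge(E_Hp\vee\Diamond\Diamond\mathrm{Fin})\big),$$

$$\nu\ =\ p\wedge\neg C_Hp\wedge\eta\wedge C_H\eta.$$

**Lemma 4.3.** *If $e\notin Z$, then $\neg(\nu\wedge\alpha_e)$ is valid.*

*Proof.* Suppose that $\nu\wedge\alpha_e$ holds at $s$. Take a shortest $\mathcal K_H$-path from $s$ to a world where $p$ fails. Its penultimate world satisfies $p\wedge\neg E_Hp\wedge\eta$, and hence $\Diamond\Diamond\mathrm{Fin}$. So there is a path of $p$-worlds from $s$ to a world satisfying $\mathrm{Fin}$.

All worlds on this path satisfy $\eta$, so the interpretation of $\prec$ can only grow along it. By Lemma 4.2, the order at $s$ is short. Hence $e\in Z$. ∎

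We also need a version with a fixed distance. Let $\rho=\mathrm{RC}$, put $b_j=a_{j\bmod2}$, and define

$$\Box_k\varphi=K_{b_1}\cdots K_{b_{k+1}}(p\to\varphi),\qquad \nu_k=\forall x\forall y\,(x\prec y\to\Box_k(x\prec y))\wedge\neg\Box_k\neg\mathrm{Fin}.$$

**Lemma 4.4.** *If $e\notin Z$, then $\neg(\nu_k\wedge\alpha_e)$ is a theorem of $Ax_{k+1}(\emptyset)$.*

*Proof.* Write $\vdash$ for provability in that calculus. Let $T$ be the set of first-order $L_0$-sentences $\gamma$ with $\vdash\nu_k\wedge\alpha_e\to\gamma$. It contains $\alpha_e$ and is closed under first-order consequence.

For $m\ge1$, let $\lambda_m(x)$ say that there are $x_0\prec\dots\prec x_{m-1}\prec x$. The proof of (1) can be carried out in $Ax_0(\emptyset)$, and $\Box_k$ is a normal operator. Therefore

$$\vdash\nu_k\wedge\lambda_m(x)\to\Box_k(\mathrm{Fin}\to(E_H)^mQ(x)).$$

Suppose that an $L_0$-formula $\theta(x)$ implies every $\lambda_m(x)$ in $T$. Then, for all $m\ge1$,

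$$\vdash\nu_k\wedge\alpha_e\wedge\theta(x)\to\Box_k(\mathrm{Fin}\to(E_H)^mQ(x)).$$

Up to provable equivalence, these are the premises of a $(k+1)$-nested instance of RC, with $\theta_0=p\wedge\mathrm{Fin}$ and $\theta_1=\dots=\theta_k=\top$. So we may replace $(E_H)^m$ by $C_H$. Since $\mathrm{Fin}$ implies $\neg C_HQ(x)$, we obtain

$$\vdash\nu_k\wedge\alpha_e\wedge\theta(x)\to\Box_k\neg\mathrm{Fin}.$$

Hence $\forall x\neg\theta(x)\in T$. This shows that $T$ locally omits $\{\lambda_m(x)\mid m\ge1\}$.

If $T$ were consistent, the omitting types theorem [2], with $\approx$ read as equality, would give a model of $T$ omitting this type. Its order would be short, contradicting $e\notin Z$. Thus $\bot\in T$. ∎

## 5. Incompleteness

Throughout this section we assume

$$\Lambda\text{ is not symmetric, and either }a_0\ne a_1\text{ or }\Lambda\subseteq\{\mathsf D,\mathsf T\}.\tag{$*$}$$

This always holds for $\Lambda=\emptyset$. The proof has three steps. We construct models of the sentences of Section 4, show that rules of bounded depth can be made finitary over these models, and compare complexities.

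### 5.1. The models

Fix $k\in\mathbb N$. Put $\ell=k+1$ if $\rho=\mathrm{RPC}$, and $\ell=k$ otherwise. Let $\Gamma$ be the group of permutations of $\mathbb N$ that fix $0$ and move only finitely many numbers. It is countable and has finitely many orbits on each $\mathbb N^n$.

**Worlds.** Consider a directed graph whose vertices have colors $0$ and $1$. It has vertices $(g,j)\in\Gamma\times\mathbb N$ of color $j\bmod2$, two *hubs* $h_0,h_1$ of colors $0,1$, and a vertex $o$ of color $0$. Its edges go:

- from $(g,j)$ to $(g,j+1)$;
- from $(g,\ell)$ to the hub of the opposite color;
- from each hub to every vertex of the opposite color other than $o$;
- from $o$ to each out-neighbor of $(\mathrm{id},0)$.

The worlds are the edges of this graph, together with one extra world $z$. The edges leaving $o$ are the *root worlds*. Let $W$ be the set of all other edges, and call $W\cup\{z\}$ the *core*.

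For $n\ge0$, let $t_{g,n}$ be the unique edge leaving $(g,\ell+1+n)$. Edges not of this form are *inner*.

**Accessibility.** For an edge $s$ and a color $c$, let $R_c(s)$ be the set of edges leaving the endpoint of $s$ of color $c$. Let $R_c(z)=\{z\}$. If $\rho\ne\mathrm{RC}$, make one modification: put $R_c(t_{g,n})=\{t_{g,n}\}$ for both colors.

In every case $R_c(s)\ne\emptyset$, and $t\in R_c(s)$ implies $R_c(t)=R_c(s)$. Hence $R_c$ is serial, transitive and euclidean. The relation $R=R_0\cup R_1$ is reflexive.

If $a_0=a_1$, put $\mathcal K_i=R$ for all $i$. Otherwise put $\mathcal K_{a_0}=R_0$ and $\mathcal K_i=R_1$ for $i\ne a_0$, taking reflexive closures if $\mathsf T\in\Lambda$. By $(*)$, these relations satisfy $\Lambda$. We have $\mathcal K_H=R$. Every $\mathcal K_G$ other than $R$ is contained in $R$ and satisfies $\mathcal K_G\circ\mathcal K_G=\mathcal K_G$.

**Probabilities.** All agents use the same measure $\mu_s$ at $s$. It is the point mass $\delta_z$, with these exceptions:

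- if $\rho=\mathrm{RPC}$, then $\mu_{t_{g,n}}=\delta_{t_{g,n+1}}$;
- if $\rho=\mathrm{RA}$, then $\mu_{t_{g,0}}=\sum_{n\ge1}2^{-n}\delta_{t_{g,n}}$.

**Interpretation.** The domain is $\mathbb N$, and all function symbols have constant value $0$. An edge *belongs to $g$* if it leaves some $(g,j)$. Root worlds belong to $\mathrm{id}$. At a world belonging to $g$, the letter $p$ is true and $\prec$ is $\{(g(a),g(b))\mid a<b\}$. At $t_{g,n}$, put

$$Q(g(a))\iff a\ge n,\qquad U(g(a))\iff n=2a+1,\qquad V(g(a))\iff n\in\{2,4,\dots,2a+2\}.$$

At the root worlds, interpret $L_0$ by an arbitrary expansion $\mathfrak A$ of $(\mathbb N,<)$. All other atomic statements are false.

This defines a discrete model $M_k(\mathfrak A)\in\mathcal M_\Lambda$. Let $s_0$ be the edge from $o$ to $(\mathrm{id},1)$. Let $N_0$ consist of $z$ and the root worlds, and put $N_{j+1}=R[N_j]\supseteq N_j$. We record four properties.

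**(M1)** No relation or measure leads out of the core, so satisfaction there does not depend on $\mathfrak A$. The construction is computable, and each formula translates effectively into an arithmetical description of its extension in the core. Hence satisfaction in the core is hyperarithmetical, uniformly in $k$.

**(M2)** Each $\gamma\in\Gamma$ induces an automorphism of the core that preserves $W$. It acts as $\gamma$ on the domain, sends $(g,j)$ to $(\gamma g,j)$, and fixes the hubs and $z$.

**(M3)** The worlds $R$-reachable from an inner edge $s$ are those of $W$, together with the root worlds if $s$ is a root world. All of them are reached within $\ell+4$ steps. Indeed, from the source of $s$, every vertex other than $o$ is reached through the hubs along at most $\ell+3$ inner edges, and no edge enters $o$.

**(M4)** For $j\le\ell$, the set $N_j$ consists of $z$ and the edges leaving $o,(\mathrm{id},1),\dots,(\mathrm{id},j)$. In particular, its edges are inner, and all its worlds have measure $\delta_z$. The set $N_{\ell+1}$ adds only $t_{\mathrm{id},0}$ and edges leaving a hub.

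**Lemma 5.1.** *The sentence $\nu$ holds at $s_0$ in $M_k(\mathfrak A)$. If $\rho=\mathrm{RC}$, so does $\nu_k$.*

*Proof.* We first check $\mathrm{Fin}$ at $t_{g,0}$. For RC, the operator $E$ at $t_{g,n}$ inspects $t_{g,n}$ and $t_{g,n+1}$. For RPC it inspects only $t_{g,n+1}$. In both cases $Q(g(a))$ fails at $t_{g,a+1}$, which gives the first conjunct. If $a<b$, then $b\ge1$, and $a\ge n$ implies $b\ge n+1$. This gives the second conjunct.

For RA, the event $V(g(b))$ has probability $\frac13-\frac13 4^{-b-1}$. The events $U(g(a))$ are disjoint from it and from each other. Their probabilities are $2^{-2a-1}$, which exceeds $\frac13 4^{-b-1}$ when $a<b$. So $\mathrm{Fin}$ holds here too.

Now let $s$ belong to $g$. Its successors that satisfy $p$ also belong to $g$, so they carry the same order. If $s$ does not enter a hub, then $E_Hp$ holds at $s$. If it does, then $s$ sees the edge from its own source to $(g,\ell+1)$, which sees $t_{g,0}$. Thus $\eta$ holds everywhere. By (M3), $s_0$ reaches an edge leaving a hub, where $p$ fails. Hence $\nu$ holds at $s_0$.

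Finally let $\rho=\mathrm{RC}$, so that $\ell=k$. By (M4), all $p$-worlds in $N_{k+1}$ belong to $\mathrm{id}$. Also, the relations $\mathcal K_{b_1},\dots,\mathcal K_{b_{k+1}}$ lead from $s_0$ to $t_{\mathrm{id},0}$. These two facts give $\nu_k$. ∎

### 5.2. Making the rules finitary

Two formulas *agree on* a set of worlds if they have the same truth value at each of those worlds, for every $\mathfrak A$ and every valuation.

A world is *flat* if all its $R$-successors have measure $\delta_z$. The world $z$ is flat. By seriality and induction on $m$, we have the following.

**(M5)** Let $r>0$ and $m\ge1$. At a flat world, each of $E_G^r\varphi$, $(F_G^r)^m\varphi$ and $C_G^r\varphi$ holds iff $\varphi$ holds at $z$. For $r=0$, all three hold everywhere.

Give each member of a family a *label*, as follows:

- for RE and RPE, the label records whether $i=a_0$;
- for RC, it is $\min(m,\ell+4)$;
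- for RPC, it is $\min(m,2)$;
- for RA, it records whether $r-1/m=0$.

**Lemma 5.2.** *Two members of a family with the same label agree on $N_k$. If the family is not of kind $\rho$, they agree everywhere.*

*Proof.* For RE and RPE, all agents other than $a_0$ have the same relation and the same measures.

For RA, all positive thresholds are equivalent at a world whose measure is a point mass. This covers $N_k$ by (M4), and covers all worlds if $\rho\ne\mathrm{RA}$.

For RC, the case $\mathcal K_G\circ\mathcal K_G=\mathcal K_G$ is immediate, so let $\mathcal K_G=R$. By (M3), $R^m(s)$ is independent of $m\ge\ell+4$ when $s$ is inner. The same is trivially true for $z$. This covers $N_k$. If $\rho\ne\mathrm{RC}$, each remaining world sees only itself.

For RPC, first suppose $\rho=\mathrm{RPC}$. Then $R[N_k]=N_\ell$, so every world of $N_k$ is flat, and (M5) applies. If $\rho\ne\mathrm{RPC}$, every measure is concentrated on flat worlds. On these worlds $\varphi\wedge(F_G^r)^{m-1}\varphi$ is independent of $m\ge2$. Hence $(F_G^r)^m\varphi$ is independent of $m\ge2$ everywhere. ∎

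Let $\chi$ be a template. All its instances use variables from one finite list $\bar x$. The *type* of an instance consists of:

- the label of the formula placed in each slot;
- for each subtemplate, the set of assignments to $\bar x$ under which the corresponding subformula holds throughout $W$.

By (M1), the type does not depend on $\mathfrak A$.

**Lemma 5.3.** *The instances of a template have finitely many types. If the template has $\rho$-depth at most $k$, then instances of the same type agree on $N_0$.*

*Proof.* By (M2), each set of assignments recorded in a type is a union of $\Gamma$-orbits. There are finitely many orbits and labels, which proves the first claim.

Fix two instances of the same type. For a subtemplate $\xi$, let $\xi'$ and $\xi''$ be the corresponding subformulas. If $\xi$ has no slot of kind $\rho$, then $\xi'$ and $\xi''$ agree everywhere, by Lemma 5.2.

For the other subtemplates we prove by induction that, if $\xi$ has $\rho$-depth $d$, then $\xi'$ and $\xi''$ agree on $N_{k-d}$. For slots this is Lemma 5.2. The cases of connectives and quantifiers are immediate.

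Let $\xi=O\zeta$ for a modal operator $O$, so $d\ge1$. By induction, $\zeta'$ and $\zeta''$ agree on $N_{k-d+1}$. Take $s\in N_{k-d}$. Then $R(s)\subseteq N_{k-d+1}\subseteq N_k$. There are three cases.

1. $O$ is $K_i$ or $E_G$, or it is $C_G$ with $\mathcal K_G\ne R$. Then $O$ inspects only worlds in $R(s)$, where $\zeta'$ and $\zeta''$ agree.

2. $O$ is $P_{i,\ge r}$, $E_G^r$ or $C_G^r$. By (M4), $s$ is flat and has measure $\delta_z$. By (M5), only the truth value at $z\in N_0$ matters.

3. $O$ is $C_G$ with $\mathcal K_G=R$. The case $s=z$ is immediate. Otherwise (M3) shows that $O$ inspects all of $W$, and possibly the root worlds. Since the types are equal, $\zeta'$ holds throughout $W$ under a given valuation iff $\zeta''$ does. At the root worlds they agree by induction.

Taking $\xi$ to be the whole template finishes the proof. ∎

**Lemma 5.4.** *Let $\mathcal C$ be effective and $\Lambda$-correct. There are sets of formulas $\Theta_k$, $\Sigma^1_1$ uniformly in $k$, such that:*

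1. *every member of $\Theta_k$ is true in every $M_k(\mathfrak A)$;*
2. *every formula with a $\mathcal C$-proof of $\rho$-depth at most $k$ belongs to $\Theta_k$.*

*Proof.* Call a finite set $\Delta\subseteq\Pi_n$ a *certificate for $n$* if both of the following hold:

- every member of $\Pi_n$ is true throughout the core;
- for every $\pi\in\Pi_n$ there is $\pi'\in\Delta$ such that $\pi$ and $\pi'$ are instances, of the same type, of some template of $\rho$-depth at most $k$.

By (M1), this condition is hyperarithmetical in $(k,n,\Delta)$, since all the additional quantifiers range over finite objects.

Let $\Theta_k$ be the set of formulas derivable by the finitary rules $(\Delta,\psi_n)$, where $n\in J$ and $\Delta$ is a certificate for $n$. These derivations are finite, and $\Sigma^1_1$ is closed under number quantifiers. Hence $\Theta_k$ is $\Sigma^1_1$, uniformly in $k$.

For claim 1, suppose that the members of a certificate for $n\in J$ are true in $M_k(\mathfrak A)$. Every member of $\Pi_n$ holds in the core by definition, and at the root worlds by Lemma 5.3. By correctness, $\psi_n$ is true in $M_k(\mathfrak A)$. The claim follows by induction on derivations.

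For claim 2, suppose that rule $n\in J$ has $\rho$-depth at most $k$ and that $\Pi_n\subseteq\Theta_k$. By claim 1, its premises are true throughout the core. For each of its finitely many templates, choose one premise of each type that occurs. By Lemma 5.3 this gives a finite set, which is a certificate. So $\psi_n\in\Theta_k$. The claim follows by transfinite induction on proofs. ∎

### 5.3. Incompleteness theorems

We can now prove the main results.

**Theorem 5.5 (Unbounded depth).** *Assume $(*)$, and let $\rho$ be RC, RPC or RA. For every effective $\Lambda$-correct calculus $\mathcal C$ there is a valid sentence, of modal depth at most five, that has no $\mathcal C$-proof of bounded $\rho$-depth. For $\rho=\mathrm{RC}$, its only modal operators are $E_H$ and $C_H$.*

*Proof.* Put $\sigma_e=\neg(\nu\wedge\alpha_e)$. By Lemma 5.4, the set

$$I=\{e\mid\sigma_e\in\Theta_k\text{ for some }k\}$$

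is $\Sigma^1_1$. If $e\in Z$, choose an expansion $\mathfrak A$ of $(\mathbb N,<)$ satisfying $\alpha_e$. By Lemma 5.1, $\sigma_e$ fails in $M_k(\mathfrak A)$ for every $k$. Thus $I\subseteq\mathbb N\setminus Z$.

The set $\mathbb N\setminus Z$ is $\Pi^1_1$-complete, so it is not $\Sigma^1_1$. Hence there is $e\notin Z\cup I$. The sentence $\sigma_e$ is valid by Lemma 4.3. By Lemma 5.4, it has no proof of bounded $\rho$-depth. ∎

In particular, for each of the three rules, $Ax_{PCK^{fo}}$ has a valid theorem every proof of which applies that rule with arbitrarily large $k$.

**Theorem 5.6 (Hierarchy).** *Assume $(*)$. For every $k$ and every effective $\Lambda$-correct calculus $\mathcal C$, some probability-free theorem of $Ax_{k+1}(\emptyset)$ has no $\mathcal C$-proof of RC-depth at most $k$. Consequently the sets of theorems of $Ax_0(\Lambda),Ax_1(\Lambda),\dots$ increase strictly.*

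*Proof.* Take $\rho=\mathrm{RC}$. The set $\{e\mid\neg(\nu_k\wedge\alpha_e)\in\Theta_k\}$ is $\Sigma^1_1$, and it is disjoint from $Z$ by Lemmas 5.1 and 5.4. So it misses some $e\notin Z$. By Lemmas 4.4 and 5.4, the sentence $\neg(\nu_k\wedge\alpha_e)$ is as required. For the last assertion, take $\mathcal C=Ax_k(\Lambda)$. ∎

For RC, both theorems apply to common knowledge logic without probabilities, since a calculus in that sublanguage is also a calculus in our sense. For example, over KD4 with two agents forming a group, the unnested $\omega$-rule is incomplete even together with the Barcan formula, the fixed-point axiom and the induction rule.

## 6. Adding the symmetry condition

Under symmetry, a knowledge operator can be moved to the other side of a provable implication. This standard residuation property (compare [6]) removes the need for nesting.

**Theorem 6.1.** *Suppose that some group has at least two agents. The following are equivalent:*

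1. *$\Lambda$ is symmetric;*
2. *$Ax_0(\Lambda)$ proves every formula true in all models from $\mathcal M_\Lambda$;*
3. *some effective $\Lambda$-correct calculus of bounded depth does so.*

*Proof.* Clearly 2 implies 3, and Theorem 5.5 shows that 3 implies 1.

Assume 1. The schema $\varphi\to K_i\neg K_i\neg\varphi$ is then provable in $Ax_0(\Lambda)$, as is its dual $\neg K_i\neg K_i\varphi\to\varphi$. By monotonicity, in this calculus

$$\vdash\theta\to K_i\psi\quad\text{iff}\quad\vdash\neg K_i\neg\theta\to\psi.$$

Apply this equivalence to each layer of an epistemic nested implication $\Phi$, conjoining antecedents at each step. We obtain a formula $\theta^*$, independent of $\tau$, such that $\vdash\Phi(\tau)$ iff $\vdash\theta^*\to\tau$. Hence the theorems of $Ax_0(\Lambda)$ are closed under all the rules of $Ax_\omega(\Lambda)$. Theorem 3.2 now gives 2. ∎

This collapse does not extend to derivations from theories. As in [13], such derivations may apply the necessitation rules only to theorems.

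**Proposition 6.2.** *Suppose that some group has at least two agents. For every $\Lambda$ and $k$, the calculus $Ax_k(\Lambda)$ is not strongly complete for $\mathcal M_\Lambda$.*

*Proof.* For $n\ge1$, define a model $M'_n$ with a one-element domain and worlds $0,\dots,k+2,z,z'$. The accessibility relations are equivalence relations. For $j\le k+1$, agent $a_0$ identifies $j$ with $j+1$ when $j$ is even, and the other agents do so when $j$ is odd. There are no other identifications.

The letter $q$ holds only at $z$, and all other atoms are false. Every measure is $\delta_z$, except that at $k+2$ it is $(1-\frac1n)\delta_z+\frac1n\delta_{z'}$.

Let $F$ be the set of formulas that hold at $0$ in all but finitely many $M'_n$. It contains the theorems and is closed under modus ponens and generalization.

The worlds $0,\dots,k$ are flat and carry point masses. The models have a fixed finite size and only two accessibility relations. As in Lemma 5.2, at these worlds each limit is therefore equivalent to a finite conjunction of members of its family, chosen independently of $n$. Only these worlds lie within $k$ steps of $0$. Hence $F$ is closed under the infinitary rules of $Ax_k(\Lambda)$.

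The set $F$ contains all the sentences $K_{b_0}\cdots K_{b_{k+1}}P_{a_0,\ge1-1/m}\,q$, $m\ge1$. It does not contain their semantic consequence $K_{b_0}\cdots K_{b_{k+1}}P_{a_0,\ge1}\,q$. ∎

## 7. Conclusion

The unbounded nesting in the rules RC, RPC and RA of [13] is necessary: no effective supply of correct axioms and bounded-depth rules can replace it. For several agents forming a group, symmetry is exactly the condition in the modal cube under which nesting can be avoided in proofs of valid formulas.

Both hypotheses on the calculus are needed. By Theorem 3.2, the valid formulas form a $\Pi^1_1$ set. Taking them all as axioms shows that $\Sigma^1_1$ cannot be replaced by $\Pi^1_1$ in Definition 2.1. Also, there is a computable $f$ such that $\varphi$ is valid iff $f(\varphi)\notin Z$. Add to $Ax_1(\emptyset)$ the rules deriving $\varphi$ from $\neg(\nu_0\wedge\alpha_{f(\varphi)})$. By Lemmas 4.4 and 5.1, this artificial calculus is complete and its rules preserve validity. So preservation of truth in models cannot be weakened to preservation of validity.

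We have not determined whether RE and RPE need nesting for weak completeness. We have also not treated a single agent with introspection axioms but without symmetry, or the consistency condition of [13, Section 6], which our models do not satisfy.
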